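# Linearising LP Constraints with Immediate Precedence: No Dichotomy and No Test for Tractability unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of arranging distinct words into a string, subject to constraints drawn from a fixed finite set of Boolean combinations of precedence and immediate precedence. With precedence alone, every such problem is known to be polynomial or NP-complete, and one can decide which. Assuming P ≠ NP, we show that immediate precedence destroys both properties. First, some constraints built from immediate precedence alone give NP-intermediate problems. Second, it is undecidable whether adding one constraint to the two primitives leaves linearisation polynomial.

**Subject areas:** word order, constraint satisfaction, computational complexity

## 1 Introduction

Linear precedence (LP) constraints describe the admissible orders of a set of constituents. Manandhar (1995) gave a deterministic solver for a feature logic with precedence, and proposed guarded constraints for disjunctive word-order rules. He observed that consistent descriptions in his logic can always be linearised. He left unexplored what happens to linearisation when immediate precedence is added.

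The general question behind that work is which constraints can be offered to a grammar writer if linearisation is to remain efficient. Write $x<y$ for precedence and $x\lessdot y$ for immediate precedence. A typical candidate is (1), which admits both *daß es Peter sah* and *daß Peter es sah*.

$$(\textit{daß}\lessdot\textit{es}\ \wedge\ \textit{es}\lessdot\textit{Peter})\ \vee\ (\textit{daß}\lessdot\textit{Peter}\ \wedge\ \textit{Peter}\lessdot\textit{es})\tag{1}$$

For a finite set $\Gamma$ of such constraints, let $\mathrm{Lin}(\Gamma)$ be the problem of deciding whether given words can be ordered so that given instances of the constraints hold. One would like to sort the sets $\Gamma$ into easy and NP-complete ones by a checkable criterion. We prove that, unless P = NP, this is impossible for two separate reasons.

- Some $\mathrm{Lin}(\Gamma)$ is neither in P nor NP-hard. Here $\Gamma$ uses $\lessdot$ and does not use $<$ (Theorems 1 and 2).
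- No algorithm decides, given a constraint $R$, whether $\mathrm{Lin}(\{<,\lessdot,R\})$ is in P (Theorem 3).

### 1.1 Earlier classifications

The two nearest families of problems both have a dichotomy.

- **Precedence only.** Bodirsky and Kára (2010) prove that every finite constraint language definable in $(\mathbb Q,<)$ is polynomial or NP-complete, with a decidable criterion. This covers $\mathrm{Lin}(\Gamma)$ when $\lessdot$ does not occur, since ties between words that share no constraint can be broken freely.
- **Both relations, with variables allowed to share a position.** Bodirsky, Martin and Mottet (2018) classify the finite languages definable in $(\mathbb Z,<)$, and Pieper (2026) corrects and extends their proof. Together with the finite-domain theorem of Bulatov (2017) and Zhuk (2020), this gives a dichotomy.

Our first result shows that the second dichotomy fails as soon as different words must occupy different positions.

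Intermediate problems are known for formalisms that forbid patterns in their input. Examples are monotone monadic SNP with inequality (Feder and Vardi, 1998) and graph orderings with forbidden ordered subgraphs (Kun and Nešetřil, 2025). Such formalisms inspect all tuples of the input, so they can reject a malformed encoding. An LP constraint sees only the words to which it is applied, and we have to solve the malformed descriptions as well.

We borrow from Feder and Vardi the idea of marking a grid by local implications. The encoding of machines by tiles is standard (Börger, Grädel and Gurevich, 1997). The final diagonalisation is Impagliazzo's proof of the theorem of Ladner (1975), published by Downey and Fortnow (2003).

## 2 Outline of the approach

Consider a constraint that requires one of the two substrings in (2).

$$s\;1\;2\;3\;4\;t\qquad\qquad s\;3\;1\;4\;2\;t\tag{2}$$

It stores one bit, and we call it a *cell*. The two substrings have no adjacent pair in common. So a constraint that specifies the right neighbour of word 1 also determines the bit. We design cells so that any two that compete for a neighbour are both determined in this way. We then call them *pinned*.

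Around unpinned cells, adjacency behaves like a functional feature, and this lets constraints check the diagram of a computation. Around pinned cells anything can happen. We therefore spread each propositional variable over an entire diagram, so that tampering with the diagram turns the variable into a constant.

Sound diagrams might still be joined into a formula much larger than intended. To prevent this, each diagram checks that any two of its neighbours are neighbours of each other. The surviving variables then fall into cliques that are small compared with the description.

When $<$ is available, it can observe words that move between distant parts of a cell. For the second result we therefore impose such cells only after a supposed halting computation has been presented. If the machine does not halt, the presentation contains a conflict that a deterministic solver can find.

## 3 A logic of LP constraints

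**Syntax.** A *constraint* is a Boolean combination of atoms $x<y$ and $x\lessdot y$. It is *positive* if it uses only $\wedge$ and $\vee$. A guarded constraint *if G then S else T* is read as $(G\wedge S)\vee(\neg G\wedge T)$.

A *language* $\Gamma$ is a finite set of constraints. A *description* over $\Gamma$ is a finite set $V$ of words with a conjunction of constraints from $\Gamma$, each applied to pairwise distinct words.

**Semantics.** A *string* lists each word of $V$ exactly once. It satisfies $x<y$ if $x$ comes before $y$, and $x\lessdot y$ if $y$ is the next word after $x$. A *linearisation* is a string that satisfies the description. $\mathrm{Lin}(\Gamma)$ asks whether one exists, and it is clearly in NP.

We call an atom $x\lessdot y$ a *bigram*. A set of bigrams is *coherent* if it gives no word two right neighbours or two left neighbours. The following is folklore.

**Lemma 1 (Primitives).** $\mathrm{Lin}(\{<,\lessdot\})$ is in P.

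*Proof.* The bigrams must be coherent and acyclic, so that they partition the words into paths. Precedences within a path are checked directly. The others define a digraph on the paths, which must be acyclic. A topological sort then gives a linearisation. ∎

All constraints constructed below are positive. Deleting words that a positive constraint does not mention preserves its truth. Our results are therefore unchanged if the string may contain additional words, or if the words are mapped injectively into $\mathbb Z$.

Several positive constraints can be merged into one. Discard the unsatisfiable ones, and let $R$ be the conjunction of the rest on disjoint variables. To use one conjunct, apply $R$ with fresh words in the other places. This gives a polynomially equivalent problem.

### 3.1 Two restrictions

The logic differs from Manandhar's in two ways.

- Words are distinct tokens and cannot be unified.
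- There are no features or set variables. For domains with listed members, domain precedence and first daughter are conjunctions of $<$.

Thus the effects we describe come from word order alone.

## 4 Some generic constraints

### 4.1 Cells

A *type* consists of a number $q\ge2$ of states, a number $d\ge1$ of runs, and a prime $p>qd^2+1$. We require $q=2$ when $d=1$. Different types always receive different primes.

The *cut points* are $c_i=i(i-1)/2\in\mathbb Z_p$ for $1\le i\le d$. A *cell* $K$ of this type assigns words $K^+(w)$ and $K^-(w)$ to each $w\in\mathbb Z_p$. We require $K^+(w)=K^-(w)$ when $w$ is not a cut point, and otherwise all these words are distinct.

For a state $u\in\{1,\dots,q\}$ put

$$K[u]=\{\,K^+(w)\lessdot K^-(w+1/u)\ :\ w\in\mathbb Z_p\,\}.\tag{3}$$

The cell is *in state $u$* in a string that satisfies $K[u]$. Example (2) is the case $p=5$, $q=2$, $d=1$.

In the cycle $0,1/u,2/u,\dots$ the point $c_i$ has position $uc_i<p$. Hence $K[u]$ consists of $d$ disjoint paths, called *runs*. Run $i$ goes from $K^+(c_i)$ to $K^-(c_{i+1})$, where $c_{d+1}$ means $c_1$. So the end words of each run do not depend on the state. Run $i$ has $ui$ bigrams for $i<d$, and run $d$ has $p-uc_d>ud$.

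A bigram $x\lessdot y$ *occupies* the right side of $x$ and the left side of $y$. A cell occupies the right side of every $K^+(w)$ and the left side of every $K^-(w)$. Two cells, or a cell and a bigram, *collide* if they occupy a common side.

**Lemma 2 (Rigidity).**

(a) If a bigram $\beta$ collides with $K$, then $K[u]\cup\{\beta\}$ is coherent for at most one $u$.

(b) If distinct cells $K$ and $L$ collide, then $K[u]\cup L[u']$ is coherent for at most one pair $(u,u')$.

*Proof.* By (3), different states give different neighbours to each occupied side. This proves (a).

For (b), suppose that two different pairs $(u,u')$ and $(t,t')$ are coherent. By (a), $u\ne t$ and $u'\ne t'$. A common left side yields a common right side by coherence, so $K^+(w)=L^+(w')$ for some $w,w'$.

Move one word to the right using $(u,u')$, and then one word to the left using $(t,t')$. This gives $K^+(w+\delta)=L^+(w'+\delta')$, where $\delta=1/u-1/t$ and $\delta'=1/u'-1/t'$ are nonzero. Repeating, we get

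$$K^+(w+j\delta)=L^+(w'+j\delta')\quad\text{for all }j\ge0.\tag{4}$$

The least periods of the two sides are the two primes, so $K$ and $L$ have the same type. They also occupy the same right sides. Hence $K[u]=L[u']$.

We claim that $u=u'$. If $d\ge2$, compare the lengths of the shortest runs. If $d=1$ and $u\ne u'$, then $u'=t$ and $t'=u$, so $\delta'=-\delta$. The first word of the run is $K^+(0)=L^+(0)$, so (4) gives $K^+(x)=L^+(-x)$ for all $x$. The second word is $K^+(1/u)=L^+(1/t)$. Thus $-1/u=1/t$, and $p$ divides $u+t=3$. This contradicts $p>3$.

So $K[u]=L[u]$. The runs have distinct lengths, and comparing them word by word gives $K=L$, a contradiction. ∎

In particular, a cell is in at most one state in any string.

**Lemma 3 (Rewriting).** If $K$ is in some state in a string, the string can be rearranged to put $K$ in any other state, keeping every bigram that does not collide with $K$. If $d=1$, the relative order of two words is also kept unless both belong to $K$.

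*Proof.* Replace each run by the corresponding run of the new state. The end words of each run are unchanged, and so is the total set of words. For $d=1$ this permutes a single contiguous block. ∎

### 4.2 Pictures

A *tile system* is a finite set of tiles with a horizontal and a vertical compatibility relation. Each tile carries some of the border flags W, E, S, N, subject to two conditions.

- If $\tau'$ may stand east of $\tau$, then $\tau$ lacks E, $\tau'$ lacks W, and they agree on S and N.
- If $\tau'$ may stand north of $\tau$, then $\tau$ lacks N, $\tau'$ lacks S, and they agree on W and E.

A *picture* is a rectangle of compatible tiles in which the flags mark exactly the four borders. Position $(i,j)$ is column $i$ and row $j$, counted from the south-west.

A *padding function* is a function $f$ on the positive integers for which $f(m)\le t$ can be decided in time polynomial in $m+t$.

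**Lemma 4 (Pictures).**

(a) From a Turing machine $M$ one can compute a tile system that has a picture iff $M$ halts on the empty input.

(b) For each padding function $f$ there is a tile system, with some tiles *shaded* and some shaded tiles *starred*, that has the following properties.

- In every picture the shaded tiles form an $m\times m$ square at the south-west corner, for some $m\ge1$. At least one tile is starred, and the picture has at least $f(m)$ tiles.
- Given $a\le m$ and $t\ge f(m)$, one can construct in time polynomial in $m+t$ a picture with this $m$ whose only star is at $(a,a)$.

*Proof.* Use space-time diagrams of a deterministic machine with a one-way infinite tape. A tile records a tape square and its horizontal neighbours, including the head and state if present. The horizontal relation checks overlaps and the format of the bottom row. The vertical relation checks transitions. The head may not cross a border, and in the top row it must be in the halting state. This gives (a).

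For (b), the input is $1^m$ with exactly one letter underlined. The machine first sweeps right over the input, in a state it never re-enters. It then tries $t=1,2,\dots$ until $f(m)\le t$.

Mark the input columns and the underlined column, copying these marks vertically. Mark the rows in which the head is sweeping an input letter, copying this mark horizontally. These are the first $m$ rows. Shade the tiles that lie in an input column and a marked row. Star the shaded tile that holds the head in the underlined column. ∎

### 4.3 Links and steps

Give each tile its own cell type with $d=6$. A cell inherits the flags and shading of its tile. Name the six runs $r$-out and $r$-in, for $r\in\{e,n,g\}$.

The *link* $K\to_r L$ is the bigram from the last word of the $r$-out run of $K$ to the first word of the $r$-in run of $L$. We use this notation only when the tiles fit:

- for $e$, the tile of $L$ may stand east of that of $K$;
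- for $n$, it may stand north of that of $K$;
- for $g$, both tiles are shaded.

In a coherent set of bigrams, links have the following uniqueness property.

> **(U)** If $K\to_rL$ and $K\to_rL'$, then $L$ and $L'$ are equal or collide. The same holds if $L\to_rK$ and $L'\to_rK$.

Indeed, $L$ and $L'$ then begin a run, or end a run, with the same word.

A *step* with *head* $K$ consists of $K$ and the following cells and links:

- if $K$ lacks W, a cell $K_w$ with $K_w\to_eK$;
- if $K$ lacks S, a cell $K_s$ with $K_s\to_nK$;
- if $K$ lacks both, a cell $K_{sw}$ with $K_{sw}\to_eK_s$ and $K_{sw}\to_nK_w$.

Its *premises* are those of $K_w,K_s$ that exist. The cells *derived* by a set of steps form the least set that contains the head of a step whenever it contains the premises.

**Lemma 5 (Rectangles).** Suppose that a set of steps has coherent links, that no two distinct cells of these steps collide, and that it derives a cell $Z$ with flags E and N. Then there is a rectangle of distinct derived cells, joined by $e$- and $n$-links, whose tiles form a picture.

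*Proof.* By (U), a derived cell $K$ lacking W has a unique west neighbour $\omega K$ among these cells, and $\omega K$ is derived before $K$. Define the south neighbour $\sigma K$ likewise. When both exist, $\omega\sigma K=K_{sw}=\sigma\omega K$.

Starting at $Z$, iteration of $\omega$ reaches a W-cell after some number $\ell$ of moves, and iteration of $\sigma$ reaches an S-cell after $h$ moves. The map $\sigma$ preserves W and E, and $\omega$ preserves S and N. By induction on $x+y$, the cells $\omega^x\sigma^yZ$ are defined for $0\le x\le\ell$ and $0\le y\le h$, and carry exactly the flags of a picture.

These cells are distinct, since exactly $\ell-x$ moves west and $h-y$ moves south are possible from $\omega^x\sigma^yZ$. ∎

## 5 Linearisation with immediate precedence only

For a padding function $f$, let $\mathrm{SAT}_f$ be the set of triples $(\varphi,1^m,1^t)$ such that $f(m)\le t$ and $\varphi$ is a satisfiable 3-CNF formula with variables among $x_1,\dots,x_m$. Literals may be repeated in a clause.

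**Theorem 1 (Padding).** For every padding function $f$ there is a positive language $\Gamma_f$, containing $\lessdot$ and not using $<$, such that:

- $\mathrm{SAT}_f$ has a polynomial-time many-one reduction to $\mathrm{Lin}(\Gamma_f)$;
- $\mathrm{Lin}(\Gamma_f)$ has a polynomial-time Turing reduction to $\mathrm{SAT}_f$.

The proof occupies Sections 5.1–5.3.

### 5.1 The constraints

Take the tiles of Lemma 4(b), with $q=8$. Read a state as three bits, *val*, *mark* and *cert*.

Each constraint lists some cells, some links, and a condition $\rho$ on the states. It stands for the positive formula

$$\bigwedge(\text{links})\ \wedge\bigvee_{(u_K)\text{ satisfying }\rho}\ \ \bigwedge_K K[u_K].\tag{5}$$

**(Step)** The constraint lists the cells and links of a step with head $K$. We call these its *own* cells. The condition has three parts:

- all own cells have the same *val* and the same *cert*;
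- if all premises have *mark* 1, so does $K$;
- if $K$ has flags E and N and *mark* 1, then it has *cert* 1.

If $K$ is shaded, the constraint also lists the following cells and links, with no further condition on states:

- cells $K',K''$ with $K\to_gK'\to_gK''\to_gK$, where $K'=K''=K$ if $K$ is starred;
- if $K_w$ exists and is shaded, a cell $X$ with $K_w\to_gX$ and $X\to_nK'$;
- if $K_s$ exists and is shaded, a cell $Y$ with $Y\to_gK_s$ and $Y\to_eK''$.

**(Clause)** The constraint lists $K_1\to_gK_2\to_gK_3\to_gK_1$ and has a parameter $\varepsilon\in\{0,1\}^3$. If all three cells have *cert* 1, their triple of *val* bits must differ from $\varepsilon$.

The language $\Gamma_f$ consists of $\lessdot$ and all versions of these constraints. A version is obtained by choosing $\varepsilon$, choosing the tiles, and possibly identifying cells with the same tile. Cells that are not identified have disjoint variables. There are finitely many versions.

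### 5.2 Encoding a formula

Let $(\varphi,1^m,1^t)$ be given. If $f(m)>t$, output an unsatisfiable description.

Otherwise, for each $a\le m$, build a picture with an $m\times m$ shaded square and its only star at $(a,a)$. Represent position $(i,j)$ of picture $a$ by a cell $(a;i,j)$ on fresh words. Join neighbouring cells by $e$- and $n$-links. For $a,i,j\le m$ add the links

$$(a;i,j)\to_g(j;a,i).\tag{6}$$

This map has cube equal to the identity and fixes the starred cells. It takes the west neighbour of a shaded cell to the south neighbour of its image. Its square takes the south neighbour to the west neighbour of the image. So we can impose a (Step) constraint at every cell using just these links.

For each clause on $x_a,x_j,x_i$, impose (Clause) on $(a;i,j)$, $(j;a,i)$, $(i;j,a)$, with the falsifying values as $\varepsilon$.

The links are coherent, and each joins an out-run to an in-run, so they create no cycles. Hence every choice of states is realised by a string. The (Step) conditions say exactly that every *mark* and *cert* is 1 and that *val* is constant on each picture. The description is therefore linearisable iff $\varphi$ is satisfiable.

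### 5.3 Solving an arbitrary description

Now take any description over $\Gamma_f$, with word set $V$. Its *fixed* bigrams are its links and its $\lessdot$ constraints. Call a cell *pinned* if it collides with another cell or with a fixed bigram, and *free* otherwise.

**Removing the words.** In a linearisation every cell is in some state. Lemma 2 leaves at most one possible state for each pinned cell. Compute it, and reject if there is none.

Use Lemma 1 to test whether some string satisfies the fixed bigrams, these states of the pinned cells, and state 1 of every free cell. By Lemma 3, failure means that there is no linearisation, and we reject. Success means that every choice of states for the free cells is realised by a string. It also shows that the fixed bigrams are coherent, so (U) applies.

It remains to choose states for the free cells that satisfy the conditions $\rho$.

**Removing two of the bits.** The (Step) conditions on *mark* and *cert* are Horn implications. Compute their least solution containing the pinned 1s, and reject if it contradicts a pinned 0. Elsewhere these bits occur only as hypotheses of (Clause). We may therefore fix them at their least values.

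A *layer* is a connected component of cells under the relation of being own cells of a common (Step) constraint. Both *val* and *cert* must be constant on a layer. A layer with a pinned cell has a known *val*, and we reject if two pins disagree. A layer is *live* if all its cells are free and have *cert* 1.

Discard the (Clause) constraints in which some *cert* is 0, and substitute the known values in the others. Reject if an empty clause results. What remains is a 3-CNF formula $\psi$ whose variables are the live layers. It is satisfiable iff the description is linearisable.

**Lemma 6 (Layers).** A live layer is a rectangle whose tiles form a picture, and each of its cells is the head of a (Step) constraint. Any cell joined to it by an $e$- or $n$-link, in either direction, belongs to it.

*Proof.* The implications for *mark* and *cert* stay within a layer, and a live layer has no pins. Its *cert* bit must therefore come from a cell with flags E and N that is derived by its steps. Lemma 5 gives a rectangle of derived cells inside the layer.

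Suppose that $K$ is in the rectangle and $K\to_eL$. Then $K$ lacks E, so it has an east neighbour in the rectangle. That neighbour is free, so it equals $L$ by (U). The other three directions are the same. The own cells of a step are connected by such links, so the rectangle is the whole layer. ∎

For a live layer $A$, let $m(A)$ be the side of its shaded square. Its cells do not collide, so there are at most $|V|$ of them. Lemma 4(b) gives

$$f(m(A))\le|V|.\tag{7}$$

For live layers, write $A\Rightarrow B$ if there is a $g$-link from a cell of $A$ to a cell of $B$.

**Lemma 7 (Cliques).** The relation $\Rightarrow$ is an equivalence relation, and the class of $A$ has at most $m(A)$ members.

*Proof.* For each shaded $K\in A$, fix a (Step) constraint with head $K$. It names cells $K'$ and $K''$. By (U), any free cell with a $g$-link from $K$ equals $K'$, and any free cell with a $g$-link to $K$ equals $K''$.

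Let $B$ be live, and let $J\to_eK$ be shaded cells of $A$. In the constraint of $K$ we have $K_w=J$ by (U). So there is a cell $X$ with $J\to_gX\to_nK'$. By Lemma 6, $X\in B$ iff $K'\in B$. By (U), $X\in B$ iff $J'\in B$, because the two coincide as soon as one is free. Hence the truth of $K'\in B$ depends only on the row of $K$.

The same argument with $Y$ shows that the truth of $K''\in B$ depends only on the column of $K$.

Each shaded row therefore links to at most one live layer. So at most $m(A)$ layers $B$ satisfy $A\Rightarrow B$. A starred cell gives $A\Rightarrow A$.

Suppose that $C\Rightarrow A\Rightarrow B$. Then $K''\in C$ throughout some shaded column of $A$, and $K'\in B$ throughout some shaded row. Let $K$ be the cell where they cross. The link $K'\to_gK''$ gives $B\Rightarrow C$.

Taking $C=A$ proves symmetry. The same implication together with symmetry proves transitivity. ∎

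The live layers of a (Clause) constraint lie in one class. Hence $\psi$ is a conjunction of formulas $\psi_A$ on disjoint variables, one for each class, where $\psi_A$ has at most $m(A)$ variables. By (7), after renaming variables, $\psi_A$ is satisfiable iff

$$(\psi_A,1^{m(A)},1^{|V|})\in\mathrm{SAT}_f.$$

All the preceding computations take polynomial time. This proves Theorem 1. ∎

### 5.4 Intermediate problems

We use the Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001) only through its consequence that 3-SAT on $m$ variables cannot be solved in time $2^{o(m)}$.

**Theorem 2 (No dichotomy).**

(a) If P ≠ NP, then some $\mathrm{Lin}(\Gamma_f)$ is neither in P nor NP-hard, even under Turing reductions.

(b) For each integer $k\ge2$, some $\mathrm{Lin}(\Gamma_f)$ is solvable in time $2^{O(\log^kn)}$ on descriptions of size $n$ but, under ETH, not in time $2^{o(\log^kn)}$.

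*Proof.* (a) Enumerate the clocked polynomial-time algorithms $P_1,P_2,\dots$, and run the following process. Stage $k$ searches exhaustively for $\varphi$ and $m$ such that the answer of $P_k$ on $(\varphi,1^m,1^{m^k})$ differs from the satisfiability of $\varphi$. Every stage ends, since P ≠ NP.

Let $H(m)$ be the stage in progress at step $m$ of the process. Then $H$ is nondecreasing, unbounded, and computable in time polynomial in $m$. So $f(m)=m^{H(m)}$ is a padding function.

The $m$ found in stage $k$ satisfies $H(m)\le k$, because the stage writes out $1^m$. Thus $f(m)\le m^k$, and $P_k$ errs on $\mathrm{SAT}_f$. Hence $\mathrm{SAT}_f\notin\mathrm P$.

Suppose that 3-SAT on $n$ variables, without repeated clauses, reduces to $\mathrm{SAT}_f$ in time $n^c$. Queries with $f(m)>t$ can be answered directly. The others have $m^{H(m)}\le n^c$, so $m\le\sqrt n$ when $n$ is large. Answering them recursively takes time $T(n)\le n^{O(1)}(1+T(\sqrt n))$, which is polynomial. This contradicts P ≠ NP.

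Theorem 1 transfers both conclusions to $\mathrm{Lin}(\Gamma_f)$.

(b) Take $f(m)=2^{\lceil m^{1/k}\rceil}$. By (7), each $\psi_A$ has at most $\log_2^k|V|$ variables, and exhaustive search gives the upper bound. Section 5.2 turns a formula on $m$ variables into a description in time $2^{O(m^{1/k})}$. An algorithm with running time $2^{o(\log^kn)}$ would therefore solve 3-SAT in time $2^{o(m)}$. ∎

## 6 Handling precedence

We now turn to languages that contain both primitives.

**Theorem 3 (Undecidability).** From a Turing machine $M$ one can compute a positive constraint $R_M$ such that $\mathrm{Lin}(\{<,\lessdot,R_M\})$ is NP-complete if $M$ halts on the empty input, and is in P otherwise.

Consequently, if P ≠ NP, the constraints $R$ for which $\mathrm{Lin}(\{<,\lessdot,R\})$ is in P do not even form a recursively enumerable set.

By the merging remark in Section 3, it suffices to construct a finite positive language $\Delta_M$ that contains $<$ and $\lessdot$ and has the stated complexity.

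### 6.1 The constraints

Take the tiles of Lemma 4(a), now with $q=2$. Introduce five more types with $d=1$, whose cells we call *registers*. In this section the word "cell" is reserved for tile cells, and the two states are called 0 and 1.

A *node* consists of five registers $D_0,U_0,v,U_1,D_1$, one of each type in this order, and a cell. Bigrams join the last word of each register to the first word of the next. One more joins the last word of $D_1$ to the first word of the cell's $g$-in run.

Each constraint asserts the joining bigrams of its nodes, its links, and that each of its registers is in some state. It also asserts the implications below, for both $b\in\{0,1\}$. **A cell need not be in any state unless an implication requires it.**

Every constraint includes, for each of its nodes:

- **(I0)** If $U_b=1$ or $D_b=1$, then $v=b$.

A **(Step′)** constraint is a step whose head and premises are extended to nodes. It asserts:

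- **(I1)** If $v=b$ at one of its nodes, then $v=b$ at all of them.
- **(I2)** If $v=b$ at the head and $U_b=1$ at every premise, then $U_b=1$ at the head. If the head has flags E and N, the same hypotheses also give $D_b=1$ there.
- **(I3)** If $D_b=1$ at the head, then $D_b=1$ at every premise, and $K[b]$ holds for every cell $K$ of the step.

A **(Clause′)** constraint has three nodes and parameters $b_1,b_2,b_3$. It asserts:

- **(I4)** If $D_{b_i}=1$ at node $i$ for $i=1,2,3$, then false.

Each constraint can be written positively, as a disjunction over the permitted states of its registers. The language $\Delta_M$ consists of $<$, $\lessdot$, and these constraints for all choices of tiles and parameters.

**If $M$ halts**, fix a picture. Take a 3-CNF formula with three distinct variables in each clause. Build a copy of the picture from fresh nodes for each variable, with a (Step′) constraint at every position. For each clause, impose (Clause′) on the north-east corners of its three copies, with the falsifying values as parameters.

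In a linearisation, $v$ has a single value $b$ on each copy. Then (I2) forces $D_b=1$ at its corner, so these values satisfy the formula.

Conversely, take a satisfying assignment. On a copy with value $b$, set $v=b$, $U_b=D_b=1$ and $U_{1-b}=D_{1-b}=0$, and put every cell in state $b$. The resulting bigrams form disjoint paths, whose concatenation is a linearisation. Hence $\mathrm{Lin}(\Delta_M)$ is NP-complete.

### 6.2 Constraint solving

The solver keeps a *store* of register values and bigrams. Initially it holds the links, the joining bigrams and the $\lessdot$ constraints of the description. Assigning a register also adds the bigrams of its state. The store has a *clash* if it contains false or its bigrams are not coherent.

> **(Propagate)** Apply one of (I0)–(I4) from hypotheses to conclusions.
>
> **(Collide)** If an unassigned register collides with another register or with a stored bigram, assign it the only state left by Lemma 2. Add false if no state is left.
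>
> **(Order)** If both words of a constraint $x<y$ belong to an unassigned register, and one of its states violates the constraint, assign the other state.
>
> **(Trial)** If a $v$-register is unassigned, and setting $v=b$ and exhausting (Propagate) would give a clash, assign $v=1-b$.

The solver rejects on a clash. A store is in *normal form* if no rule adds anything.

### 6.3 Soundness, completeness and termination

**Lemma 8 (Soundness).** Every linearisation satisfies every fact in the store.

*Proof.* In a linearisation every register is in exactly one state, the bigrams are coherent, and the implications and precedences hold. Each rule therefore preserves the claim. ∎

**Lemma 9 (Completeness).** Suppose that $M$ does not halt. Given a clash-free normal form $\Sigma$, one can decide in polynomial time whether the description is linearisable.

*Proof.* We first examine how nodes can overlap.

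*Claim 1.* If two nodes share a register, then in each of the five positions their registers are equal or both assigned. Their cells are equal or collide.

The types are distinct, so the shared register has the same position in both nodes. By coherence, the next registers begin with the same word. They are therefore equal or, by (Collide), both assigned. If both are assigned, their runs are stored, begin with the same word and have the same length. In either case they end with the same word, and we can continue.

The argument to the left is symmetric. At the right end, the two cells begin a run with the same word. This proves Claim 1.

A *group* is a connected component of unassigned $v$-registers under the relation of occurring in a common (Step′) constraint. A node belongs to a group if its $v$-register does. We record three consequences of normal form.

- By (I1), the nodes of a (Step′) constraint all belong to one group, or all belong to none.
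- By Claim 1, the same holds for two nodes that share a register.
- By (I0), no $U$- or $D$-register of a node in a group has value 1 in $\Sigma$.

Fix a group. Let $\Sigma_b$ be the result of setting one of its $v$-registers to $b$ and exhausting (Propagate). Both $\Sigma_0$ and $\Sigma_1$ are clash-free, since (Trial) does not apply.

The new register values in $\Sigma_b$ concern only nodes of this group. They have the forms $v=b$, $U_b=1$ and $D_b=1$, and $v=b$ holds throughout the group. Moreover:

> (∗) If a $U$- or $D$-register of a node in the group has value 1 in $\Sigma_b$, then it is unassigned in $\Sigma$.

It cannot have had value 1 in $\Sigma$, and value 0 would give a clash.

*Claim 2.* No $D$-register of the group has value 1 in $\Sigma_0$.

Suppose otherwise. The first such value is produced by (I2), in a constraint whose head has flags E and N. Make this constraint the root of a tree. For each premise of a constraint in the tree, attach as a child the constraint that first set that premise's $U_0$ to 1. The tree is finite, because each child was applied earlier than its parent. Each premise shares $U_0$ with the head of its child.

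We show from the leaves upwards that $\Sigma_1$ has $U_1=1$ at every head and premise in the tree. If this holds at the head of a child, then that register is unassigned in $\Sigma$ by (∗). By Claim 1 it is also the $U_1$ of the corresponding premise. Once all premises of a constraint have $U_1=1$, (I2) applies to its head.

It follows that the head of the root has $D_b=1$ in $\Sigma_b$, for both values of $b$. Now work downwards. Rule (I3) sets $D_b=1$ at each premise. By (∗) and Claim 1, that register is also the $D_b$ of the child's head. Hence (I3) applies at every constraint of the tree.

Thus $\Sigma_0$ contains $K[0]$, and $\Sigma_1$ contains $K[1]$, for every cell $K$ in the tree. Any two of these cells have two coherent pairs of states. By Lemma 2(b), they do not collide unless they are equal.

By Claim 1, the cell of each premise is therefore the cell of its child's head. So the steps of the tree derive a cell with flags E and N. Lemma 5 gives a picture, and $M$ halts. This contradiction proves Claim 2.

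Now extend $\Sigma$ by the facts of $\Sigma_0$ for every group, and give all remaining registers the value 0. Call the result $\Sigma^*$.

The store $\Sigma^*$ satisfies all the implications. Each instance of (I0)–(I3) concerns one group or none, and different groups share no registers. The added zeros are values of $U$- and $D$-registers, and are not hypotheses of any implication. By Claim 2, no new instance of (I3) or (I4) is triggered. In particular, the only new bigrams are those of the previously unassigned registers.

Use Lemma 1 to test whether some string satisfies the bigrams of $\Sigma^*$ and the $<$ constraints of the description. Any such string is a linearisation.

Conversely, a linearisation satisfies $\Sigma$ by Lemma 8. An unassigned register collides with no other register and no stored bigram. The precedence constraints inside it hold in both of its states. By Lemma 3, we can rewrite these registers one at a time to their states in $\Sigma^*$, keeping the stored bigrams and all precedence constraints. So the test succeeds. ∎

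**Lemma 10 (Termination).** The solver reaches a clash or a normal form in polynomial time.

*Proof.* The language is fixed, so the number of facts that can enter the store is linear in the size of the description. Each rule application adds a fact, and each trial is a polynomial-time propagation. ∎

By Lemmas 8–10, $\mathrm{Lin}(\Delta_M)$ is in P when $M$ does not halt. This completes the proof of Theorem 3. ∎

## 7 Conclusions

Over distinct words, precedence and immediate precedence are easy to solve as primitives. Their Boolean combinations, unless P = NP, have neither a P versus NP-complete dichotomy nor a decidable boundary of tractability. Under that assumption, every effectively checkable condition on guarded LP constraints that guarantees polynomial-time linearisation must exclude some tractable languages.

Two questions remain open. The intermediate languages of Theorem 2 do not contain $<$. Languages containing both primitives might still have a dichotomy, although Theorem 3 rules out a decidable criterion unless P = NP. Also, our constraints have large arity and are not linguistically motivated, so explicit classifications may exist for small arities or restricted forms of guard.
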